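\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\title{The insider's trading intensity with a non-fiduciary market maker: a short proof and a sign correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aase and \O ksendal (2019) state an integral equation for an optimal deterministic trading intensity in a continuous-time Kyle model where the market maker charges a fee. One sign in the printed equation is wrong. We prove the corrected equation by comparing the profits of two intensities exactly, which takes two applications of the product rule. The noise volatility is only assumed to be square integrable and locally bounded away from zero. Separately, for constant volatility and a positive fee, we show that an optimal intensity exists. It violates the printed equation, so the correction cannot be avoided.
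\end{abstract}

\noindent KEYWORDS: Insider trading, Kyle model, non-fiduciary market maker, linear filtering, increment formula.

\section{Introduction}

In the model of Kyle (1985), an insider who knows the value of an asset has to choose how fast to trade. Each order earns a profit, but it also teaches the market maker something and so reduces the profit on later orders. Kyle's market maker quotes the conditional expected value of the asset, as does the market maker in the continuous-time theory of Back (1992). Aase, Bjuland and \O ksendal (2012) treat this setting, with time-varying noise trading, by filtering theory.

Market makers who seek revenue are studied in one period by Aase and Gjesdal (2016) and by Lehalle, Neuman and Shlomov (2021). Aase and \O ksendal (2019), henceforth A\O, work in continuous time and add to the price a fee proportional to the cumulative order flow. Their main result, Theorem 1, is an integral equation that an optimal trading intensity must satisfy. The only earlier proof we know is theirs. It differentiates a functional made of nested integrals, takes the fee-free term from earlier work, changes the order of integration three times in the remaining terms, and recombines the results.

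We give a shorter proof. The two integrals that occur in the equation satisfy linear differential equations. Two applications of the product rule then express the profit difference between two intensities exactly, and the theorem is read off from this expression. No integrals are interchanged, nothing is differentiated under an integral sign, and the fee-free term is included. The argument also accounts for the nonnegativity of the intensity and for its singularity at the horizon.

The equation we prove differs from the printed one in one sign. When the fee is positive, no optimal intensity satisfies the printed equation. To show that this objection is not vacuous, we also prove that an optimum exists when the noise volatility is constant. That argument plays no part in the proof of the theorem.\footnote{All references to A\O{} are to the arXiv version of August 2019. A revision of the corresponding NHH discussion paper is listed under 12 December 2019; we have not seen it.}

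Comparing two controls through the adjoint variables of one of them is a classical idea, found in the increment formulas of Rozonoer (1959) and in the method of Krotov (1996). See Pogodaev and Staritsyn (2025) for exact formulas and their relation to that of Weierstrass. Closest to our comparison is Lemma 3.1 of Salomon and Turinici (2009), an inequality of the same form for dynamics linear in the state. The insider's problem has this form when the states are the market maker's precision and the variance of the order flow. We verify the comparison directly and use none of these results. Appendices 2 and 3 of A\O{} set up adjoint and Bellman equations for the stochastic system, but leave them unsolved.

The plan is as follows. Section 2 recalls the model and Section 3 derives the profit function. Section 4 states the theorem and discusses the sign. Sections 5 and 6 contain open questions and conclusions. The theorem is proved in Appendix 1, and the existence result in Appendix 2.

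\section{The Model}

The asset value $\tilde v$ is normal with variance $\gamma_0>0$. The insider knows it at time $0$, and it becomes public at time $T$. Noise traders submit the orders $\sigma_t\,dB_t$, where $B$ is a Brownian motion independent of $\tilde v$. The deterministic volatility $\sigma>0$ is assumed to satisfy
\begin{equation}\label{sigma}
\sigma\in L^2(0,T),\qquad 1/\sigma \text{ is bounded on compact subsets of }(0,T).
\end{equation}
A\O{} leave the regularity of $\sigma$ unspecified. Condition \eqref{sigma} covers every positive continuous function on $[0,T]$.

The market maker observes the total order flow $y$ and quotes
\[
p_t=m_t+k_ty_t,\qquad m_t=E[\tilde v\mid\mathcal F^y_t],\qquad k_t=\kappa(T-t),
\]
with a constant $\kappa\ge0$. The insider submits $dx_t=(\tilde v-p_t)\beta_t\,dt$, where the \emph{trading intensity} $\beta\ge0$ is deterministic. Thus
\begin{equation}\label{flow}
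dy_t=(\tilde v-m_t-k_ty_t)\beta_t\,dt+\sigma_t\,dB_t,\qquad y_0=0.
\end{equation}
We call a measurable $\beta\ge0$ on $[0,T)$ \emph{admissible} if $\int_0^t\beta_s^2\sigma_s^{-2}ds<\infty$ for all $t<T$. By Cauchy--Schwarz, $\beta$ is then integrable on each such $[0,t]$. Intensities that agree almost everywhere are identified.

\section{Some preliminary analysis}

\subsection{The profit function}

We recall why the insider's problem is deterministic, following the filtering approach of A\O. Consider the observation $d\hat y_t=\tilde v\beta_t\,dt+\sigma_t\,dB_t$, $\hat y_0=0$. By the Kalman--Bucy theorem (Liptser and Shiryaev (2001), Chapter 10), the estimate $m_t=E[\tilde v\mid\mathcal F_t^{\hat y}]$ has mean square error
\begin{equation}\label{gamma}
\gamma_t=\Big(\frac1{\gamma_0}+\int_0^t\frac{\beta_s^2}{\sigma_s^2}\,ds\Big)^{-1}.
\end{equation}
Moreover the innovation $I_t=\hat y_t-\int_0^tm_s\beta_s\,ds$ is a martingale with quadratic variation $\int_0^t\sigma_s^2ds$, and $dm_t=\beta_t\gamma_t\sigma_t^{-2}dI_t$.

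Define $y$ by $dy_t=dI_t-k_t\beta_ty_t\,dt$, $y_0=0$. These linear relations show that $\hat y$, $I$ and $y$ generate the same filtration. Hence $(y,m)$ solves the model of Section 2, and it is the solution used by A\O. The It\^o isometry gives
\begin{equation}\label{V}
V_t:=E[y_t^2]=\int_0^t\sigma_s^2\,e^{-2\int_s^tk_r\beta_r\,dr}\,ds.
\end{equation}
Since $\tilde v-m_t$ is orthogonal to $y_t$, the expected profit is
\begin{equation}\label{J}
J(\beta):=E\int_0^T(\tilde v-p_t)\,dx_t=\int_0^T\beta_t\big(\gamma_t+k_t^2V_t\big)\,dt.
\end{equation}
This is the functional in problem (4.2) of A\O.

\subsection{Four differential equations}

For an admissible $\beta$ put
\[
A_t=\int_t^T\beta_s\gamma_s^2\,ds,\qquad
Q_t=\int_t^T\beta_sk_s^2\,e^{-2\int_t^sk_r\beta_r\,dr}\,ds.
\]
Directly from the definitions, almost everywhere on $[0,T)$,
\begin{equation}\label{ode}
\begin{aligned}
(1/\gamma)'&=\beta^2/\sigma^2, &\qquad A'&=-\beta\gamma^2,\\
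V'&=\sigma^2-2k\beta V, & Q'&=2k\beta Q-\beta k^2.
\end{aligned}
\end{equation}
All these quantities are finite. Indeed $0\le V\le\int_0^T\sigma^2dt$, and the left column of \eqref{ode} gives $2\beta\gamma\le\sigma^2-\gamma'$ and $2\beta k^2V\le k_0(\sigma^2-V')$. So $J$ is bounded over all admissible intensities, and $A_0\le\gamma_0J(\beta)$. Since $k$ is nonincreasing,
\begin{equation}\label{Q}
0\le 2Q_t\le k_t\int_t^T2k_s\beta_s\,e^{-2\int_t^sk_r\beta_r\,dr}\,ds\le k_t.
\end{equation}
In particular $A_t\to0$ and $Q_t\to0$ as $t\to T$.

\section{The insider's problem}

The insider takes $\kappa$ as given and maximizes $J$. We use only the following consequence of optimality:
\begin{equation}\label{opt}
J(\beta+\xi)\le J(\beta)\quad\text{for all }\xi\in C_c^\infty(0,T)\text{ with }\beta+\xi\ge0.
\end{equation}
It holds for a maximizer among all admissible intensities, and also for a maximizer among the continuously differentiable ones, which A\O{} consider. It still holds if one imposes their assumption of full revelation, $\gamma_t\to0$ as $t\to T$, because adding $\xi$ preserves that property.

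\begin{theorem}\label{main}
Assume \eqref{sigma}, and let $\beta$ be an optimal trading intensity, or any admissible intensity satisfying \eqref{opt}. Then $A_t>0$ for $t<T$, and
\begin{equation}\label{eq}
\beta_t=\frac{\sigma_t^2}{2\int_t^T\gamma_s^2\beta_s\,ds}
\Big(\gamma_t+V_t\Big(k_t^2-2k_t\int_t^T\beta_sk_s^2\,e^{-2\int_t^sk_r\beta_r\,dr}ds\Big)\Big)
\end{equation}
for almost every $t$. If $\beta$ and $\sigma$ are continuous on $[0,T)$, then \eqref{eq} holds for every $t\in[0,T)$.
\end{theorem}

\noindent\underline{Proof:} See Appendix 1.

\medskip

In our notation, \eqref{eq} and the equation printed in Theorem 1 of A\O{} are
\begin{align}
2A\beta/\sigma^2&=\gamma+k^2V-2kQV &&\text{(Theorem \ref{main} above),}\label{right}\\
2A\beta/\sigma^2&=\gamma-k^2V-2kQV &&\text{(as printed).}\label{wrong}
\end{align}
They coincide when $\kappa=0$. The sign in \eqref{right} is the one to expect: by \eqref{J}, an extra unit of intensity earns $\gamma+k^2V$ at once, while $2A\beta/\sigma^2$ and $2kQV$ are the losses it causes later. The term $k^2V$ does have the correct sign in the first order condition (10.2) of A\O. In the next display it is moved across the equality without a change of sign.

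\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, $\gamma_t\to0$ as $t\to T$. If $\kappa>0$, equation \eqref{wrong} fails for almost every $t\in(0,T)$.
\end{corollary}

\noindent\underline{Proof:} By \eqref{right} and \eqref{Q}, $2A\beta/\sigma^2\ge\gamma$. Hence
\[
\frac{\beta^2}{\sigma^2}\ge\frac{\beta\gamma}{2A}\ge-\frac{A'}{2\gamma_0A}.
\]
The integral of the right-hand side diverges because $A_t\to0$, so $\gamma_t\to0$ by \eqref{gamma}. The right-hand sides of \eqref{right} and \eqref{wrong} differ by $2k^2V$, which is positive on $(0,T)$ when $\kappa>0$. $\square$

\medskip

Full revelation therefore need not be assumed. The corollary also shows that $\beta/\sigma$ is unbounded near $T$, which is why intensities are defined on $[0,T)$.

Theorem \ref{main}, like that of A\O, is a necessary condition. The next result, proved in Appendix 2, supplies an optimum to which it applies.

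\begin{proposition}\label{exist}
If $\sigma$ is a positive constant and $\kappa>0$, then $J$ attains its maximum over the admissible intensities. The maximum is attained at a positive $\beta\in C^1[0,T)$.
\end{proposition}

By Corollary \ref{cor} this maximizer violates \eqref{wrong}. So the printed statement is false, in particular for the parameters $\sigma=0.2$, $\gamma_0=0.09$, $T=10$, $\kappa=0.045$ used by A\O.

When $\kappa=0$, equations \eqref{right} and \eqref{ode} give $(A/\gamma^2)'=0$. Then $\beta\gamma$ and $\gamma'$ are constant multiples of $\sigma^2$, and $\gamma_t\to0$ fixes the constants. We recover the known fee-free intensity
\[
\beta_t=\frac{\sigma_t^2\big(\int_0^T\sigma_s^2ds\big)^{1/2}}{\sqrt{\gamma_0}\,\int_t^T\sigma_s^2ds}
\]
of Aase, Bjuland and \O ksendal (2012), which is Kyle's when $\sigma$ is constant.

\section{Questions for further research}

For $\kappa>0$ we have not proved that the optimum is unique, or that it exists for time-varying volatility. The illustrations in Section 7 of A\O{} are said to be based on the printed equation. We have not recomputed them, and it would be useful to do so with \eqref{eq}.

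\section{Conclusions}

Under condition \eqref{sigma}, every optimal deterministic intensity satisfies the integral equation of Aase and \O ksendal once the sign of $k_t^2V_t$ is corrected. The proof compares two profits by means of the four equations \eqref{ode}. For constant volatility and a positive fee an optimum exists, and it does not satisfy the uncorrected equation.

\section{Appendix 1.\\ Proof of Theorem 1 by comparison of profits}

Let $b$ be an admissible intensity that equals $\beta$ near $T$. Write $\bar\gamma,\bar V$ for the functions \eqref{gamma}, \eqref{V} belonging to $b$, while $\gamma,V,A,Q$ belong to $\beta$. The product rule and \eqref{ode} give
\begin{align*}
\big[A(1/\bar\gamma-1/\gamma)\big]'&=(b^2-\beta^2)A/\sigma^2-\beta\gamma^2/\bar\gamma+\beta\gamma,\\
\big[Q(\bar V-V)\big]'&=-\beta k^2(\bar V-V)-2kQ(b-\beta)\bar V,
\end{align*}
or equivalently
\begin{align*}
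b\bar\gamma-\beta\gamma&=(b-\beta)\Big(\bar\gamma-\frac{(b+\beta)A}{\sigma^2}\Big)+\frac{\beta(\bar\gamma-\gamma)^2}{\bar\gamma}+\big[A(1/\bar\gamma-1/\gamma)\big]',\\
k^2(b\bar V-\beta V)&=(b-\beta)\,k(k-2Q)\bar V-\big[Q(\bar V-V)\big]'.
\end{align*}
The two products in square brackets are locally absolutely continuous on $[0,T)$ and vanish at $0$. They tend to $0$ at $T$, because $A$ and $Q$ do and the other factors are bounded. Adding the two lines and integrating, we obtain the exact comparison
\begin{equation}\label{compare}
J(b)-J(\beta)=\int_0^T(b-\beta)\,G^b\,dt+\int_0^T\frac{\beta(\bar\gamma-\gamma)^2}{\bar\gamma}\,dt,
\end{equation}
where
\[
G^b=\bar\gamma+k(k-2Q)\bar V-(b+\beta)A/\sigma^2.
\]
Equation \eqref{eq} says that $G^\beta=0$.

Take $\xi\in C_c^\infty(0,T)$ such that $b=\beta+\varepsilon\xi\ge0$ for small $\varepsilon>0$. The last integral in \eqref{compare} is nonnegative, so \eqref{opt} gives $\int_0^T\xi G^b\,dt\le0$. By \eqref{sigma}, \eqref{gamma} and \eqref{V}, $G^b-G^\beta=O(\varepsilon)$ uniformly on the support of $\xi$. Hence
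\begin{equation}\label{test}
\int_0^T\xi\,G^\beta\,dt\le0.
\end{equation}
Every $\xi\ge0$ is allowed here, so $G^\beta\le0$ almost everywhere. With \eqref{Q} this yields
\[
2A_0\beta_t\ge2A_t\beta_t\ge\sigma_t^2\gamma_t>0\quad\text{for almost every }t.
\]
Thus the nonincreasing function $A$ is positive on $[0,T)$, and $\beta$ is bounded away from zero on compact subsets of $(0,T)$. Consequently every $\xi\in C_c^\infty(0,T)$ is allowed in \eqref{test}, and $G^\beta=0$ almost everywhere. If $\beta$ and $\sigma$ are continuous, so is $G^\beta$, and it vanishes on all of $[0,T)$. $\square$

\section{Appendix 2.\\ Existence of an optimum for constant volatility}

We prove Proposition \ref{exist}. Integrating $(kV)'=k\sigma^2-\kappa V-2\beta k^2V$ over $[0,T]$ gives
\[
J(\beta)=\frac{\kappa\sigma^2T^2}{4}+F_0(\beta),\qquad\text{where}\quad
F_s(\beta)=\int_s^T\Big(\beta\gamma-\frac\kappa2V\Big)dt.
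\]
Also $V\le\sigma^2T$. Since $\beta\gamma=\sigma\sqrt{-\gamma'}$, Cauchy--Schwarz gives
\begin{equation}\label{CS}
\int_s^u\beta\gamma\,dt\le\sigma\sqrt{(u-s)\gamma_s},\qquad0\le s<u\le T.
\end{equation}

\medskip\noindent\emph{Step 1: the value of a small amount of information.}
Fix $s_*<T$, and put $\ell=(T-s_*)/2$ and $c=\sigma\sqrt\ell/4$. We claim that there is $\varepsilon_0>0$, depending only on $s_*,\sigma,\kappa,T$, with the following property. If an admissible intensity has $\gamma_s=\varepsilon\le\varepsilon_0$ at some $s\le s_*$, it can be redefined on $[s,T)$ so that $F_s\ge c\sqrt\varepsilon$.

Let $u=s+\varepsilon^{3/4}$, so that $T-u\ge\ell$ if $\varepsilon_0$ is small. On $[s,u)$ use $\beta=\sigma\varepsilon^{-7/8}$. Then $\gamma_u=\varepsilon/2$, and for small $\varepsilon_0$
\[
V_u\le\sigma^2\big(Te^{-2\kappa\ell\sigma\varepsilon^{-1/8}}+\varepsilon^{3/4}\big)\le\sigma^2\ell.
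\]
On $[u,T)$ use Kyle's intensity $\beta_t=a/(T-t)$ with $a=\sigma\sqrt{2(T-u)/\varepsilon}$. There $\gamma_t=\sigma^2(T-t)/a^2$, so $\beta\gamma=\sigma^2/a$, while $\frac\kappa2V=(\sigma^2-V')/(4a)$. Therefore
\[
F_u\ge\frac{3\sigma^2(T-u)-V_u}{4a}\ge\frac{\sigma^2(T-u)}{2a}\ge\sigma\sqrt{\ell\varepsilon/8}.
\]
The interval $[s,u]$ contributes at least $-\frac\kappa2\sigma^2T\varepsilon^{3/4}$ to $F_s$. Since $1/\sqrt8>1/4$, the claim follows for small $\varepsilon_0$.

\medskip\noindent\emph{Step 2: information is not exhausted before $T$.}
Let $\beta^n$ be a maximizing sequence, with associated functions $\gamma^n,V^n$. By Helly's selection theorem we may assume that $\gamma^n\to g$ pointwise on $[0,T)$, where $g$ is nonincreasing and $g_0=\gamma_0$.

Suppose that $g$ has a zero in $[0,T)$, and let $\tau$ be the infimum of its zeros. Apply Step 1 with $s_*=(\tau+T)/2$. Choose $r\le\tau<r'\le s_*$ with $g_r>0$ and $\sigma\sqrt{r'-r}\le c/2$, and fix $0<\varepsilon<\min(\varepsilon_0,g_r)$. Since $g_{r'}=0$, for large $n$ there is $s_n\in(r,r')$ with $\gamma^n_{s_n}=\varepsilon$. By \eqref{CS},
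\[
F_{s_n}(\beta^n)\le\frac c2\sqrt\varepsilon+\sigma\sqrt{T\gamma^n_{r'}}=\frac c2\sqrt\varepsilon+o(1).
\]
Redefining $\beta^n$ after $s_n$ as in Step 1 raises $J$ by at least $\frac c2\sqrt\varepsilon-o(1)$. This is impossible along a maximizing sequence. Hence $g>0$ on $[0,T)$.

\medskip\noindent\emph{Step 3: passage to the limit.}
By Step 2 and \eqref{gamma}, the sequence $\beta^n$ is bounded in $L^2(0,t)$ for each $t<T$. A subsequence converges weakly in all these spaces to an admissible $\beta$. Weak lower semicontinuity of the norm gives $\gamma\ge g$, and \eqref{V} shows that $V^n\to V$ pointwise and boundedly. Since $\gamma^n\to g$ in $L^2(0,T)$,
\[
\int_0^t\beta^n\gamma^n\,ds\longrightarrow\int_0^t\beta g\,ds\le\int_0^T\beta\gamma\,ds,\qquad t<T.
\]
By \eqref{CS}, the integral of $\beta^n\gamma^n$ over $[t,T]$ is at most $\sigma\sqrt{(T-t)\gamma_0}$. Letting $t\to T$, we obtain $\limsup_nF_0(\beta^n)\le F_0(\beta)$, so $\beta$ is a maximizer.

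By Theorem \ref{main}, $\beta$ agrees almost everywhere with the right-hand side of \eqref{eq}, which is continuous on $[0,T)$ and positive by \eqref{Q}. For this version of $\beta$, the functions $\gamma,V,A,Q$ are continuously differentiable by \eqref{ode}. Hence so is $\beta$. $\square$

\begin{thebibliography}{99}

\bibitem{ABO} Aase, K.\,K., T. Bjuland and B. \O ksendal (2012). Strategic insider trading equilibrium: a filter theory approach. \emph{Afrika Matematika} 23, 145--162.

\bibitem{AG} Aase, K.\,K. and F. Gjesdal (2016). Insider trading with non-fiduciary market makers. Discussion Paper 2016/8, Norwegian School of Economics.

\bibitem{AO} Aase, K.\,K. and B. \O ksendal (2019). Strategic insider trading equilibrium with a non-fiduciary market maker. arXiv:1908.08777.

\bibitem{Back} Back, K. (1992). Insider trading in continuous time. \emph{Review of Financial Studies} 5, 387--409.

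\bibitem{Krotov} Krotov, V.\,F. (1996). \emph{Global Methods in Optimal Control Theory}. Marcel Dekker.

\bibitem{Kyle} Kyle, A.\,S. (1985). Continuous auctions and insider trading. \emph{Econometrica} 53, 1315--1336.

\bibitem{LNS} Lehalle, C.-A., E. Neuman and S. Shlomov (2021). Phase transitions in Kyle's model with market maker profit incentives. arXiv:2103.04481.

\bibitem{LS} Liptser, R.\,S. and A.\,N. Shiryaev (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

\bibitem{PS} Pogodaev, N. and M. Staritsyn (2025). Super-duality and necessary optimality conditions of order ``infinity'' in optimal control theory. arXiv:2502.01274.

\bibitem{Roz} Rozonoer, L.\,I. (1959). L.\,S. Pontryagin's maximum principle in the theory of optimal systems, I. \emph{Automation and Remote Control} 20.

\bibitem{ST} Salomon, J. and G. Turinici (2009). A monotonic method for solving nonlinear optimal control problems. arXiv:0906.3361.

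\end{thebibliography}

\end{document}
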